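# A Sharp Field-Size Threshold for Reconstructing Random Multilinear Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta, Kayal and Lokam introduced a distribution on $n$-variate multilinear formulas over $\mathbb F_q$. They showed how to reconstruct a sample from blackbox access when $q$ is exponentially large in $n$. We determine how far the field size can be lowered for their distribution.

With queries from $\mathbb F_q^n$, as in their model, exact reconstruction requires $2^{\Omega(n/\log^3 n)}$ queries for $q\in\{7,8,9,11\}$. The bound is unconditional and holds for every representation of the output. These four fields are the only hard ones. For every $q\ge13$ we give a randomized polynomial-time reconstruction algorithm, and for $q\le5$ the sampled polynomial is almost always zero. If queries may come from an extension field of degree at most $\log n$, exactly one more hard case appears: coefficients in $\mathbb F_7$ and queries in $\mathbb F_{49}$.

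The lower bound comes from a percolation process on the formula. The matching algorithm rests on an identity testing theorem for fields much smaller than the degree.

## 1 Introduction

A reconstruction algorithm evaluates an unknown polynomial at points of its choice and must produce a small formula for it. Worst-case versions of this task tend to be intractable. For example, finding the smallest top fan-in of a set-multilinear depth-3 formula is NP-hard [Hås90]. Gupta, Kayal and Lokam [GKL11] therefore studied *random* multilinear formulas. Their algorithm fails with probability at most $2^{O(n)}/q+n^{-\Omega(1)}$ over $\mathbb F_q$, so their guarantee needs an exponentially large field. Passing to an extension does not improve it, because $q$ is the size of the set from which the hidden coefficients are drawn.

Average-case algorithms have since been found for formulas with affine leaves [GKQ14], low-width branching programs [KNS19], homogeneous depth-3 circuits [KS19], and sums of powers of low-degree polynomials [GKS20]. These works also draw coefficients from a large set, which makes algebraic coincidences unlikely. Over a field of constant size, coincidences occur throughout the formula: a constant fraction of its wires carry the label zero. To our knowledge, the field-size requirement of [GKL11] has not been improved, and no superpolynomial lower bound was known for their distribution.

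We prove that reconstruction can be exponentially hard for this distribution, and we find exactly when. Suppose the coefficients lie in $\mathbb F_q$ with $q\ge7$, and queries come from an extension $\mathbb F_Q$ of degree at most $\log n$. The problem needs exponentially many queries if
$$(1-1/q)(1-1/Q)<27/32,$$
and it is solvable in polynomial time otherwise. The proof of the lower bound is short. Most of the paper shows that it extends to no other pair of fields.

Small fields are known to obstruct worst-case interpolation [CDGK91]. A folklore example is a product of many independent linear forms, which vanishes almost everywhere. In a random formula, products create zeros and sums remove them, and the field decides which effect wins. The recursion describing this competition is a damped version of the amplification map of Moore and Shannon [MS56] and Valiant [Val84]. Value distributions of read-once formulas over finite fields were also studied by Yashunskii [Yas15].

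Our algorithm keeps two ideas from [GKL11]. It works from the root downward, and it recognizes the variable partition through rank-two partial derivative matrices, a tool from the lower bounds of Raz [Raz09]. We factor polynomials with the commutator of Shpilka and Volkovich [SV10]. The new ingredients are the identity testing theorem, a constant-query simulation of subformulas, and a uniqueness proof that tolerates zero labels.

## 2 Definitions and Main Results

A formula is **syntactically multilinear** if the two inputs of each product gate involve disjoint sets of variables. Its *size* is its number of leaves.

Let $\mathbb F\subseteq\mathbb K$ be finite fields with $q$ and $Q$ elements, and put
$$\sigma=1-1/q,\qquad \tau=1-1/Q .$$
Coefficients come from $\mathbb F$ and queries from $\mathbb K^n$. The setting of [GKL11] is $\mathbb K=\mathbb F$.

**The distribution of [GKL11].** Let $n=\beta2^h$ with $\beta=\Theta(\log^3n)$, and let $d=2^h$. We assume throughout that $n$ is large. A *node* $\nu$ of height $t$ has a set $X_\nu$ of $\beta2^t$ variables and computes a polynomial $f_\nu$, sampled as follows.

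- A node $\ell$ of height $0$ is called a *form*. It computes $\sum_{z\in X_\ell}c_{\ell,z}z$, with each $c_{\ell,z}$ uniform in $\mathbb F$. We set $c_{\ell,z}=0$ for $z\notin X_\ell$.
- For $t\ge1$, choose two uniform partitions $X_\nu=X_{\nu_1}\sqcup X_{\nu_2}=X_{\nu_3}\sqcup X_{\nu_4}$ into equal halves, and sample four nodes of height $t-1$ on these halves. With uniform *labels* $\alpha,\alpha'\in\mathbb F$, put
$$f_\nu=\alpha f_{\nu_1}f_{\nu_2}+\alpha' f_{\nu_3}f_{\nu_4}.$$

All choices are independent. The two summands are the *terms* of $\nu$, and they inherit its height and variable set. The two children of a term are *siblings*. The formula $\Phi$ is a node of height $h$ on all $n$ variables, and $\hat\Phi$ is its polynomial.

**Theorem 2.1 (Lower bound).** *Suppose $q\ge7$ and $\sigma\tau<27/32$. Equivalently,*
$$(q,Q)\in\{(7,7),\,(8,8),\,(9,9),\,(11,11),\,(7,49)\}.$$
*Then $\Pr[\hat\Phi\ne0]\ge0.89$. Every randomized algorithm that makes $N$ adaptive queries in $\mathbb K^n$ and outputs a polynomial, in any representation, satisfies*
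$$\Pr[\hat\Phi\neq0\text{ and the output equals }\hat\Phi]\le (N+1)\,2^{-\Omega(d)} .$$
*In particular, success probability $1/8$ requires $2^{\Omega(n/\log^3n)}$ queries.*

The exponent is optimal up to a factor $O(\log\log n)$. Indeed, $\hat\Phi$ is multilinear and homogeneous of degree $d$, so $\binom nd=2^{O(d\log\beta)}$ queries reveal all its coefficients.

**Theorem 2.2 (Matching algorithm).** *Suppose $\sigma\tau>27/32$ and $[\mathbb K:\mathbb F]\le\log n$. This includes $\mathbb K=\mathbb F$ for every $q\geq13$. There is a randomized algorithm using $n^{O(1)}$ queries in $\mathbb K^n$ and operations in $\mathbb K$ with the following guarantee. With probability $1-O(1/n)$ over $\Phi$ and its own coins, it outputs a syntactically multilinear formula over $\mathbb K$ for $\hat\Phi$ of size at most $\mathrm{size}(\Phi)$.*

The exponent of the running time does not depend on the fields. It is very large, and we have not tried to reduce it.

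Equality $\sigma\tau=27/32$ never occurs. In the remaining cases $q\le5$, we show that $\hat\Phi=0$ with probability $1-2^{-\Omega(d)}$.

Checking the prime powers gives the following numerical facts. Under Theorem 2.1 we have $\sigma\tau\le0.84$. Under Theorem 2.2 we have $\sigma\tau\ge0.85$, $q\ge7$ and $Q\ge13$.

## 3 Basic Idea and Approach

**The lower bound.** A term survives as a polynomial when its label is nonzero and both its children survive. This is percolation on an AND–OR tree with parameter $\sigma$, and the critical value is $27/32$. At a fixed query point, two nonzero terms may also cancel. This lowers the effective parameter to $\sigma\tau$. When $\sigma\tau<27/32<\sigma$, the polynomial usually survives, but its value at any given point almost never does.

**Identity testing above the threshold.** The Schwartz–Zippel lemma says nothing when $Q<d$. We prove a substitute for expressions of degree at most $12$ in the derivatives of a subformula with respect to at most six variables. To make such an expression nonzero, it is enough to control a constant number of paths in the formula. A moment bound shows that each path costs only an inverse polynomial in probability.

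**Reconstruction.** A node with two surviving terms computes
$$A(U,V)\,B(W,Y)+C(U,Y)\,D(V,W)$$
for a partition $U,V,W,Y$ of its variables. Certain $3\times3$ determinants of derivatives produce a polynomial-size list of candidate partitions, and they also identify a correct one. Given that partition, either term can be evaluated at any point with at most $11$ queries to the sum. The overhead over all levels is thus $11^h=n^{O(1)}$.

## 4 Preliminaries and Notation

Let $\varphi_\lambda(x)=1-(1-\lambda x^2)^2$. Define $x_0(\lambda)=1$ and $x_{t+1}(\lambda)=\varphi_\lambda(x_t(\lambda))$. For $\lambda\in[0,1]$, this quantity is nonincreasing in $t$ and nondecreasing in $\lambda$.

**Lemma 4.1.** *If $\lambda\le0.84$, then $x_t(\lambda)\le2^{-\Omega(2^t)}$. If $\lambda\ge0.85$, then $x_t(\lambda)\ge0.9$ for all $t$.*

*Proof.* The maximum of $\varphi_\lambda(x)/x=2\lambda x-\lambda^2x^3$ over $x>0$ is $\sqrt{32\lambda/27}$. For $\lambda\le0.84$ this is below $0.998$, so $x_t\le1/4$ after constantly many steps. From then on, use $2x_{t+1}\le(2x_t)^2$. The second claim follows from $\varphi_{0.85}(0.9)>0.9$. ∎

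**Live gates.** A *gate* is a node or a term. Every form is *live*. A term is live if its label is nonzero and both its children are live. A node of positive height is live if it has a live term. A node of height $t$ is therefore live with probability $x_t(\sigma)$, and a gate that is not live computes zero.

Let $g$ be a live gate.

- The *forms of $g$* are the forms reached from $g$ through live terms only.
- $\mathrm{var}(g)$ is the set of variables $z$ with $c_{\ell,z}\ne0$ for some form $\ell$ of $g$.
- A *parse tree* of $g$ is a set of forms obtained by descending from $g$, taking one live term at each node and both children at each term. The sets $X_\ell$ of its forms partition $X_g$.
- A node is *prime* if it is a form or has two live terms. Repeatedly expanding the non-prime nodes writes $f_g$ as a nonzero scalar times a product of prime nodes. These are the *factors* of $g$, and their sets $X_P$ partition $X_g$.

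**The read-once polynomial.** Replacing each form $\ell$ by a new indeterminate $\xi_\ell$ turns $f_g$ into a read-once polynomial $R_g(\xi)$. Its monomials are the parse trees of $g$. On polynomials in $\xi$, define
$$\partial_z=\sum_\ell c_{\ell,z}\,\frac{\partial}{\partial\xi_\ell},\qquad \partial_I=\prod_{z\in I}\partial_z .$$
By the chain rule, $(\partial_If_g)(a)$ is the value of $\partial_IR_g$ at $\xi_\ell=f_\ell(a)$. We have $\partial_z^2R_g=0$, since no parse tree has two forms containing $z$. Variables written as subscripts denote these derivatives.

**Lemma 4.2.** *Fix the labels, and let $p_\nu=\Pr[R_\nu(\xi)\ne0]$ for independent uniform $\xi_\ell\in\mathbb K$. Then $p_\ell=\tau$ for forms, and*
$$\frac{p_\nu}\tau=1-\Big(1-\mathbf 1_{\alpha\ne0}\,\tau\,\frac{p_{\nu_1}}\tau\frac{p_{\nu_2}}\tau\Big)\Big(1-\mathbf 1_{\alpha'\ne0}\,\tau\,\frac{p_{\nu_3}}\tau\frac{p_{\nu_4}}\tau\Big).\tag{1}$$
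*At height $t$, the average of $p_\nu$ over the labels is $\tau x_t(\sigma\tau)$.*

*Proof.* By induction, the distribution of each value is invariant under multiplication by $\mathbb K^*$. Suppose the two terms are nonzero with probabilities $\pi$ and $\pi'$. Their sum is then nonzero with probability
$$\pi+\pi'-\pi\pi'-\frac{\pi\pi'}{Q-1}=\pi+\pi'-\frac{\pi\pi'}\tau .$$
This is (1). Averaging and using independence gives the last claim. ∎

For a polynomial $F$, define
$$\Delta_{uw}F=FF_{uw}-F_uF_w,\qquad 
\Theta_F(u,u';w,z)=\det\begin{pmatrix}F&F_w&F_z\\F_u&F_{uw}&F_{uz}\\F_{u'}&F_{u'w}&F_{u'z}\end{pmatrix}.$$
A *derivation* will mean an operator $\sum_\ell e_\ell\,\partial/\partial\xi_\ell$ with constant coefficients.

**Lemma 4.3.** *Let $g$ be a live gate.*

1. *For each form $\ell$ of $g$, there is a point where $R_g=0$ and $\partial R_g/\partial\xi_\ell$ is the only nonzero first-order partial derivative. Hence a derivation annihilates $R_g$ iff $e_\ell=0$ for all forms $\ell$ of $g$. In particular, $\partial_zR_g\ne0$ iff $z\in\mathrm{var}(g)$.*
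2. *If $P$ is prime and the derivations $\partial,\partial'$ do not annihilate $R_P$, then $R_P\,\partial\partial'R_P\ne\partial R_P\cdot\partial'R_P$.*
3. *$\Delta_{uw}R_g\neq0$ iff $u,w\in\mathrm{var}(P)$ for some factor $P$ of $g$.*

*Proof.* (1) If $g$ is a form, take $\xi=0$. Otherwise take a parse tree containing $\ell$, set $\xi=1$ on its other forms, and set $\xi=0$ elsewhere. All parse trees have the same size and are unions of sibling pairs. So no other parse tree contains all the forms set to $1$, and the claim follows.

(2) We first show that $R_P$ is irreducible. This is clear for a form. Otherwise, join two indeterminates when they share a monomial. This graph is disconnected, because $P$ has two live terms. For a product of two nonconstant polynomials on disjoint variables, it would be connected. Thus $R_P$ is irreducible, and it cannot divide a product of two nonzero polynomials of smaller degree.

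(3) If $u,w\in\mathrm{var}(P)$, then $\Delta_{uw}R_g=(R_g/R_P)^2\Delta_{uw}R_P$, which is nonzero by (2). In all other cases the product rule gives zero. ∎

## 5 The Lower Bound

The values of the forms at a chosen query need not be uniform in $\mathbb K$. The next lemma shows that no query does better than uniform values would.

**Lemma 5.1.** *For every fixed $a\in\mathbb K^n$, we have $\Pr_\Phi[\hat\Phi(a)\ne0]\le\tau x_h(\sigma\tau)$.*

*Proof.* Write $x_t=x_t(\sigma\tau)$. We prove the bound $\tau x_t$ for a node of height $t$ on any fixed variable set. The value of a form is uniform on an $\mathbb F$-subspace of $\mathbb K$, so it is nonzero with probability at most $\tau$.

For $t\ge1$, the values $\gamma,\gamma'$ of the two terms are independent and identically distributed. Their distribution is invariant under negation. Conditioning on the partition and using induction gives
$$\pi:=\Pr[\gamma\ne0]\le\sigma(\tau x_{t-1})^2.$$
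By Cauchy–Schwarz,
$$\Pr[\gamma+\gamma'=0]=\sum_{b\in\mathbb K}\Pr[\gamma=b]^2\ge(1-\pi)^2+\frac{\pi^2}{Q-1}.$$
Hence $\Pr[\gamma+\gamma'\ne0]\le\tau\big(1-(1-\pi/\tau)^2\big)$. This is at most $\tau x_t$, since $\pi/\tau\le\sigma\tau x_{t-1}^2\le1$. ∎

*Proof of Theorem 2.1.* Let $\mathbb L$ be the cubic extension of $\mathbb F$, and let $a\in\mathbb L^n$ be uniform. Except with probability $4^hq^{3-\beta}=o(1)$, the coordinates of $a$ in each $X_\ell$ span $\mathbb L$ over $\mathbb F$. Given this, the values $f_\ell(a)$ are independent and uniform in $\mathbb L$. Since $\sigma(1-q^{-3})\ge0.85$, Lemmas 4.1 and 4.2 applied to $\mathbb L$ give
$$\Pr[\hat\Phi\ne0]\ge\tfrac{342}{343}\cdot0.9-o(1)\ge0.89 .$$

Now fix the algorithm's coins and answer every query with $0$. This determines at most $N$ points and an output. If that output is a nonzero multilinear polynomial, add one point of $\mathbb K^n$ where it is nonzero.

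Suppose $\hat\Phi\ne0$ vanishes at all these points. Then the algorithm follows the same run, and its output is wrong. By Lemmas 5.1 and 4.1, the probability that $\hat\Phi$ is nonzero at one of the points is at most $(N+1)2^{-\Omega(d)}$. Averaging over the coins finishes the proof. ∎

For $q\le5$ we have $\sigma\le0.8$, so $\Pr[\hat\Phi\ne0]\le x_h(\sigma)\le2^{-\Omega(d)}$.

## 6 Reconstruction above the Threshold

From now on, the hypotheses of Theorem 2.2 are in force.

### 6.1 Structural Properties of the Random Formula

Let $P$ and $P'$ be factors of different terms of a prime node. A *seed* for $(P,P')$ is a pair $u,u'\in\mathrm{var}(P)\cap\mathrm{var}(P')$ such that
$$c_{\ell,u}c_{m,u'}\ne c_{\ell,u'}c_{m,u}$$
for some form $\ell$ of $P$ and some form $m$ of $P'$.

**Lemma 6.1.** *There are $\rho=n^{-O(1)}\le1/13$ and $k=O(\log n)$, with absolute implied constants, such that the following hold with probability $1-O(1/n)$.*

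1. *For every path from the root to a form, the product of $p_\mu$ over the live siblings $\mu$ of its nodes is at least $\rho$.*
2. *Every live term has at most $k$ factors.*
3. *Every form has at least $0.85\beta$ nonzero coefficients.*

*Call a factor $P$ of a term of $\nu$ **big** if $|X_P|\ge|X_\nu|/(100k)$. For every prime node $\nu$ of positive height:*

4. *There is a seed for $(P,P')$ whenever $P$ is a factor of one term and $P'$ is a big factor of the other.*
5. *$|\mathrm{var}(\nu_i)\cap\mathrm{var}(\nu_j)|\ge|X_\nu|/6$ for $i\in\{1,2\}$ and $j\in\{3,4\}$.*

The proof is in Appendix A. By (2), each child of a live term contains a big factor of that term, and the big factors cover at least $99\%$ of $X_\nu$. By (3), applied to a parse tree, $|\mathrm{var}(g)|\ge0.85|X_g|$ for every live gate $g$.

### 6.2 Identity Testing without Field Extensions

A *test* on $F$ is one of the following expressions, for any choice of variables:
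$$F,\qquad \Delta_{uw}F,\qquad \Theta_F(u,u';w,z),$$
$$\Theta_F(u,u';w,v)\,\Theta_F(u,u';w,y)\,\Theta_F(v,v';y,u)\,\Theta_F(v,v';y,w).\tag{2}$$

**Theorem 6.2.** *Let $\mathcal H$ consist of $n^{C_0}$ independent uniform points of $\mathbb K^n$, for a large absolute constant $C_0$. With probability $1-O(1/n)$, the following holds for all live gates $g$ and all tests. The test on $f_g$ is nonzero at some point of $\mathcal H$ iff the same test on $R_g$ is a nonzero polynomial.*

The proof is in Appendix B. We assume from now on that the conclusions of Lemma 6.1 and Theorem 6.2 hold. The algorithm decides every test by evaluating it on $\mathcal H$. Derivatives are computed as finite differences, which is exact for multilinear polynomials. Tests are homogeneous, so a blackbox for a nonzero multiple of $f_g$ is enough.

### 6.3 Simulating Blackbox Access to Terms and Factors

**Procedure FACTOR.** The input is a nonzero multiple of $f_g$, for a live gate $g$. Join distinct variables $u,w$ when the test $\Delta_{uw}$ is nonzero. By Lemma 4.3(3), the components with more than one vertex are the sets $\mathrm{var}(P)$ of the factors of $g$.

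Choose $a\in\mathcal H$ with $f_g(a)\ne0$. Fixing the variables outside $\mathrm{var}(P)$ according to $a$ gives a one-query blackbox for a nonzero multiple of $f_P$. Evaluation at $a$ gives the scalar relating the product of these blackboxes to the input.

Now let $\nu$ be a prime node of positive height, with terms $G$ and $H$. Write $\Theta$ for $\Theta_{R_\nu}$.

**Lemma 6.3.** *Let $P$ and $P'$ be factors of $G$ and $H$, respectively, with a seed $u,u'$. Let $w\in\mathrm{var}(\nu)\setminus(\mathrm{var}(P)\cup\mathrm{var}(P'))$. Then*
$$\{z:\Theta(u,u';w,z)\ne0\}=\mathrm{var}(P)\cup\mathrm{var}(P').$$

*Proof.* Write $R_\nu=AB+CD$ with $A=R_P$ and $C=R_{P'}$. These four polynomials are nonconstant and involve disjoint sets of indeterminates. Put $\vec A=(A,A_u,A_{u'})^{\mathsf T}$, and define $\vec C$ likewise. The columns of the determinant are
$$B\vec A+D\vec C,\qquad B_w\vec A+D_w\vec C,\qquad B_z\vec A+D_z\vec C+B\vec A_z+D\vec C_z .$$
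Therefore
$$\Theta(u,u';w,z)=(BD_w-B_wD)\big(B\det[\vec A,\vec C,\vec A_z]+D\det[\vec A,\vec C,\vec C_z]\big).$$
If the first factor vanished, coprimality and degree would force $B_w=D_w=0$. This contradicts the choice of $w$. The second factor vanishes iff both determinants do, since neither involves the indeterminates of $B$ or $D$.

By symmetry, it remains to show that $\det[\vec A,\vec C,\vec A_z]\ne0$ iff $z\in\mathrm{var}(P)$. If $z\notin\mathrm{var}(P)$, then $\vec A_z=0$.

Otherwise, let $\ell,m$ be the forms witnessing the seed. By Lemma 4.3(1), we can specialize $\vec C$ to a nonzero multiple of $(0,c_{m,u},c_{m,u'})^{\mathsf T}$. The determinant becomes a nonzero multiple of
$$A\,\partial A_z-A_z\,\partial A,\qquad\text{where }\ \partial=c_{m,u}\partial_{u'}-c_{m,u'}\partial_u .$$
The seed condition says that $\partial$ has a nonzero coefficient at $\ell$. So the expression is nonzero by Lemma 4.3(1,2). ∎

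For $S,T\subseteq\mathrm{var}(\nu)$, take complements within $\mathrm{var}(\nu)$ and define four *classes*
$$U=S\cap T,\qquad V=S\cap T^c,\qquad W=S^c\cap T^c,\qquad Y=S^c\cap T.$$
Call $(S,T)$ **correct** if, possibly after exchanging $G$ and $H$, both of the following hold:

- each factor $P$ of $G$ has $\mathrm{var}(P)$ inside $S$ or inside $S^c$, with a big factor on each side;
- the same is true of $H$ with respect to $T$ and $T^c$.

**Theorem 6.4 (Procedure SPLIT).** *Let $F$ be a nonzero multiple of $f_\nu$. Given a correct pair and a blackbox for $F$, one can construct blackboxes for the two terms of $F$ in polynomial time. They are correct at every point, and each evaluation makes at most $11$ queries to $F$.*

*Proof.* Write $F=G+H$, where $G=A(U,V)B(W,Y)$ and $H=C(U,Y)D(V,W)$. Search for $u,u'\in U$, $v,v'\in V$, $w\in W$, $y\in Y$ and $a\in\mathcal H$ such that (2) is nonzero at $a$.

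To see that the search succeeds, pick big factors $P_A,P_B,P_C,P_D$ of $A,B,C,D$. By Lemma 6.1(4), we can choose a seed $u,u'$ for $(P_A,P_C)$ and a seed $v,v'$ for $(P_A,P_D)$. We can also choose $w\in\mathrm{var}(P_B)\cap\mathrm{var}(P_D)$ and $y\in\mathrm{var}(P_B)\cap\mathrm{var}(P_C)$. By Lemma 6.3, all four determinants in (2) are nonzero on $R_\nu$. Theorem 6.2 then supplies $a$.

Now take any successful choice. Define $\vec A,\vec C$ from $u,u'$ as before, and let
$$M_I=\partial_I(F,F_u,F_{u'})^{\mathsf T}=\partial_I(B\vec A+D\vec C),\qquad E=BD_w-B_wD.$$
Expanding the columns gives
$$\begin{aligned}
\det[M_\emptyset,M_w,M_v]&=EB\det[\vec A,\vec C,\vec A_v],&\quad\det[M_\emptyset,M_w,M_{vw}]&=EB_w\det[\vec A,\vec C,\vec A_v],\\
\det[M_\emptyset,M_w,M_y]&=ED\det[\vec A,\vec C,\vec C_y],&\quad\det[M_\emptyset,M_w,M_{yw}]&=ED_w\det[\vec A,\vec C,\vec C_y].
\end{aligned}$$
The two expressions in the left column are nonzero at $a$, so $B$, $D$ and $E$ are nonzero there. Taking ratios computes $b=B_w(a)/B(a)$ and $\delta=D_w(a)/D(a)$. Since $E(a)\ne0$, we have $b\ne\delta$.

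Neither $B$ nor $D$ depends on $U$. So at every point that agrees with $a$ outside $U$, we have $F_w=bG+\delta H$, and hence
$$H=(F_w-bF)/(\delta-b).$$
This evaluates $H$ at such a point with two queries.

Apply the same argument to the last two determinants of (2). It shows that $C(a)\ne0$, and it evaluates $H$ with two queries at every point agreeing with $a$ outside $V$. In particular, $H(a)$ is known and nonzero. For arbitrary $x$,
$$H(x_U,x_V,a_W,a_Y)=\frac{H(x_U,a_V,a_W,a_Y)\,H(a_U,x_V,a_W,a_Y)}{H(a)}.$$
Subtracting this from $F(x_U,x_V,a_W,a_Y)$ gives $B(a)A(x)$, with five queries in all.

The pair $(S^c,T)$ is also correct. Repeating the construction with it gives a five-query blackbox for a nonzero multiple $\tilde B$ of $B$. Finally,
$$G=B(a)A\cdot\tilde B/\tilde B(a),\qquad H=F-G.\qquad∎$$

### 6.4 The Reconstruction Algorithm

Call a pair $(S,T)$ **acceptable** if:

- each of its four classes has at least $|X_\nu|/6$ elements;
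- $\Theta(u,u';w,w')=0$ for all $u,u'\in U$ and $w,w'\in W$;
- $\Theta(v,v';y,y')=0$ for all $v,v'\in V$ and $y,y'\in Y$.

Theorem 6.5 below shows that acceptable pairs are correct at heights $t\ge10$.

**Algorithm RECONSTRUCT.**
*Input:* the set $\mathrm{var}(\nu)$ of a prime node, and a blackbox for a nonzero multiple $F$ of $f_\nu$.
*Output:* a formula for $F$.

A call uses only the variables in its input set. A trial in which a subroutine fails is abandoned.

**Step 1** (*Height*). Let $t\ge0$ be least with $|\mathrm{var}(\nu)|\le\beta2^t$. If $t=0$, interpolate a linear form and return it.

**Step 2** (*Candidates*). For each triple of variables, compute the set $\{z:\Theta(u,u';w,z)\ne0\}$. For every three sets $N_1,N_2,N_3$ so obtained, list $(N_1\cap N_2,\,N_1\cap N_3)$ as a candidate.

**Step 3** (*Heights $t\ge10$*). For each candidate, run SPLIT and then run FACTOR on both outputs. If each yields at most $k$ sets, try all pairs $(S,T)$ in which $S$ is a union of sets from the first family and $T$ is a union of sets from the second. Stop at the first acceptable pair. Run SPLIT on that pair, run FACTOR on both terms, recurse on the factors, and return the resulting sum of two products.

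**Step 4** (*Heights $1\le t\le9$*). For each candidate, run SPLIT and FACTOR. If Step 1 assigns every factor a height below $t$, recurse on the factors and assemble a formula. Keep it if its formal degree is at most $2^t$ and it agrees with $F$ on all $0/1$ points with at most $2^t$ ones. Return a smallest formula kept.

*Proof of Theorem 2.2.* If $\hat\Phi$ vanishes on $\mathcal H$, then the root is not live and we output $0$. Otherwise we run FACTOR on $\hat\Phi$ and RECONSTRUCT on each factor. Scalars are absorbed into wire labels.

Step 1 finds the true height, since $0.85|X_\nu|\le|\mathrm{var}(\nu)|\le|X_\nu|$.

For Step 2, take distinct big factors $P_1,P_2$ of $G$ and $P_1',P_2'$ of $H$. By Lemmas 6.1(4) and 6.3, each set $\mathrm{var}(P_i)\cup\mathrm{var}(P_j')$ is computed: use a seed for $(P_i,P_j')$ and any $w\in\mathrm{var}(P_{3-i})\cap\mathrm{var}(P'_{3-j})$. So the correct pair $(\mathrm{var}(P_1),\mathrm{var}(P_1'))$ is a candidate. On this candidate, SPLIT and FACTOR return the true factors.

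In Step 3, the unions formed from this candidate include $(\mathrm{var}(\nu_1),\mathrm{var}(\nu_3))$, in some order. Its classes are large enough by Lemma 6.1(5). Each term contributes a matrix of rank at most one to each required determinant, so those determinants vanish. Thus an acceptable pair is found. It is correct by Theorem 6.5, and so the recursive calls are made on the true factors.

In Step 4, every assembled formula is syntactically multilinear. A multilinear polynomial of degree at most $2^t$ is determined by its values at the checked points, so every formula kept computes $F$. The trial on the correct candidate is kept.

By induction, each call on a true prime node returns a correct formula no larger than the subformula at that node.

Step 3 makes fewer than $4^{h+1}$ recursive calls in total. Step 4 branches polynomially, for at most nine levels. Each call does polynomial work, since $4^k=n^{O(1)}$. A simulated query costs at most $11^h$ queries to $\hat\Phi$. The total cost is therefore $n^{O(1)}$. ∎

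### 6.5 Uniqueness of the Partition

**Theorem 6.5.** *At a prime node of height $t\ge10$, every acceptable pair is correct.*

*Proof.* We first show that no factor has variables in both $U$ and $W$. Suppose that $u\in U$ and $w\in W$ both lie in $\mathrm{var}(P)$, where $P$ is a factor of $G$, say.

Fix a parse tree $\mathcal P$ of $H$. At most $0.15|X_\nu|$ variables have a zero coefficient in their form of $\mathcal P$. So each class contains at least $|X_\nu|/60>17\beta$ variables with nonzero coefficients, spread over more than $17$ forms. We can therefore choose $u'\in U$, $w'\in W$ and distinct non-sibling forms $m,m'\in\mathcal P$ with
$$c_{m,u'}\ne0,\qquad c_{m',w'}\ne0,\qquad u,w\notin X_m\cup X_{m'} .$$

The matrix defining $\Theta(u,u';w,w')$ is a sum $M_G+M_H$, whose summands depend on disjoint indeterminates. Over the algebraic closure, the set of values of $M_G$ is closed under scalar multiplication, by Lemma B.1. Acceptability thus gives $\det(\lambda M_G+M_H)=0$ identically in $\lambda$. The coefficients of $\lambda^3$ and $\lambda^2$ give
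$$\det M_G=0,\qquad \mathrm{tr}\big(\mathrm{adj}(M_G)M_H\big)=0 .$$
Using Lemma 4.3(3), specialize the indeterminates of $G$ so that $\Delta_{uw}R_G\ne0$. Then $\mathrm{adj}(M_G)$ has rank one and a nonzero $(3,3)$ entry. The trace identity now says that, for some constants $e_0,e_1,e_0',e_1'$,
$$(e_0+e_1\partial_u+\partial_{u'})(e_0'+e_1'\partial_w+\partial_{w'})R_H=0 .$$
Since $m$ and $m'$ are not siblings, $\mathcal P$ is the only parse tree containing $\mathcal P\setminus\{m,m'\}$. The coefficient of that monomial on the left is $c_{m,u'}c_{m',w'}$ times the coefficient of $\mathcal P$ in $R_H$. This is nonzero, a contradiction.

The same argument applies to $V$ and $Y$. So for each factor $P$, the set $\mathrm{var}(P)$ lies in one of the four *sides* $S,S^c,T,T^c$. Assign such a side to each factor.

The sets $\mathrm{var}(P)$ of the big factors of $G$ cover at least $0.85\cdot0.99\,|X_\nu|>\frac56|X_\nu|$ variables, so they meet every class. A family of sides with no complementary pair misses a class. Hence the big factors of $G$ use a complementary pair, and so do those of $H$.

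Suppose the big factors of $G$ use $S$ and $S^c$. By Lemma 6.1(4), every factor of $H$ meets both of these sides, so it lies in $T$ or in $T^c$. The big factors of $H$ therefore use $T$ and $T^c$. By Lemma 6.1(4) again, every factor of $G$ lies in $S$ or in $S^c$. So $(S,T)$ is correct. If the big factors of $G$ use $T$ and $T^c$ instead, the same argument applies with the roles exchanged. ∎

## A Proof of Lemma 6.1

### A.1 A Negative Moment Bound

Let $\kappa=0.85/\sigma$, so that $0.85\le\kappa\le\min(\tau,0.992)$. Declare each term *open* independently with probability $\kappa$. Every form is *strong*. A term is strong if it is open, its label is nonzero, and both its children are strong. A node of positive height is strong if it has a strong term.

Let $\omega_\nu$ be the probability that $\nu$ is strong, given the labels. It obeys the recursion (1) for $p_\nu/\tau$, with $\kappa$ in place of the multiplier $\tau$. Hence $p_\nu\ge\tau\omega_\nu$. Put $\omega^*_\nu=\omega_\nu$ if $\nu$ is live, and $\omega^*_\nu=1$ otherwise.

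**Lemma A.1.** *Let $s=1.0001$ and $\varepsilon=\log_5s$. At every height, $\mathbb E[(\omega^*_\nu)^{-\varepsilon}]\le5$.*

*Proof.* Call a gate *weak* if it is live but not strong. The *cluster* $\mathcal C_\nu$ of a node is empty unless $\nu$ is weak. If $\nu$ is weak, its cluster consists of $\nu$ and the clusters of the two children of its first live term.

At height $t$, define
$$a_t=\Pr[\nu\text{ live}]=x_t(\sigma),\qquad b_t=\Pr[\nu\text{ strong}]=x_t(0.85),\qquad E_t=\mathbb E[s^{|\mathcal C_\nu|}]-1 .$$
A term of height $t+1$ is live with probability $A=\sigma a_t^2$ and strong with probability $B=0.85b_t^2$. By Lemma 4.1, $A\ge B\ge0.6885$.

A node is weak in two disjoint cases: its first term is weak and its second is not strong, or its first term is not live and its second is weak. For a term with children $\mu,\mu'$,
$$\mathbb E\big[s^{|\mathcal C_\mu|+|\mathcal C_{\mu'}|}\,\mathbf 1_{\text{term weak}}\big]=\sigma(a_t+E_t)^2-B .$$
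So at height $t+1$,
$$\Pr[\nu\text{ weak}]=(2-A-B)(A-B),$$
$$\mathbb E\big[s^{|\mathcal C_\nu|}\,\mathbf 1_{\nu\text{ weak}}\big]=s(2-A-B)\big(\sigma(a_t+E_t)^2-B\big).$$
Subtracting, and using $2-A-B\le1$, gives
$$E_{t+1}\le(s-1)+s\big(2\sigma a_t(2-A-B)E_t+E_t^2\big).$$
Since $a_t\ge a_{t+1}=A(2-A)$, we have $\sigma a_t=A/a_t\le1/(2-A)$. Therefore
$$2\sigma a_t(2-A-B)\le2-\frac{2B}{2-A}\le2-\frac{2B}{2-B}\le0.96 .$$
Starting from $E_0=0$, induction now gives $E_t\le0.02$ for all $t$.

Next fix labels for which $\nu$ is live. A cluster of size $j$ is a rooted subtree of a fixed binary tree, so there are at most $4^j$ possibilities for it. For $j\ge1$, a given cluster can occur only if the $j+1$ nodes hanging below it are strong. If they are strong and the cluster's $j$ chosen terms are open, then $\nu$ is strong. These two events are independent, so the first has probability at most $\kappa^{-j}\omega_\nu$. Thus
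$$\Pr[|\mathcal C_\nu|=j]\le(4/\kappa)^j\omega_\nu\le5^j\omega_\nu,$$
which also holds for $j=0$.

Summing the geometric series gives $\Pr[5^{|\mathcal C_\nu|}\le1/(4\omega_\nu)]\le5/16$. Hence
$$\mathbb E[s^{|\mathcal C_\nu|}\mid\text{labels}]\ge\tfrac12(4\omega_\nu)^{-\varepsilon}\ge\tfrac14(\omega^*_\nu)^{-\varepsilon}.$$
The inequality between the outer expressions also holds when $\nu$ is not live. Averaging over the labels gives $\mathbb E[(\omega_\nu^*)^{-\varepsilon}]\le4\cdot1.02<5$. ∎

### A.2 The Five Properties

**(1)** The $h$ siblings along a path have disjoint subtrees, so their values $\omega^*$ are independent. Apply Lemma A.1, Markov's inequality, and a union bound over the $4^h$ paths. Except with probability $20^hn^{-6}\le1/n$, every path has $\prod\omega^*_\mu\ge n^{-6/\varepsilon}$. Since $p_\mu\ge\omega_\mu/2$, we may take $\rho=n^{-1-6/\varepsilon}$.

**(2)** Every node other than the root is a sibling on some path. On the event above, every such live node has $\omega_\mu\ge n^{-6/\varepsilon}$. A live node with $j$ factors has $\omega_\mu\le\kappa^{j-1}\le0.992^{j-1}$. Thus $j=O(\log n)$, and the factors of a term are those of its two children.

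**(3)** This follows from Chernoff's bound, since $\sigma\ge6/7>0.85$.

For the last two properties, condition on the labels. They determine which gates are live and which factors are big.

**(4)** Fix a form $\ell$ of $P$ and a parse tree of $P'$. Given $X_\nu$, the set $X_{P'}$ is a uniform subset of density at least $1/(100k)$, independent of $X_\ell$. By Chernoff's bound for sampling without replacement, $|X_\ell\cap X_{P'}|\ge\beta/(200k)$ except with probability $e^{-\Omega(\beta/k)}$.

Group these variables into disjoint pairs. For a pair $u,u'$, let $m$ and $m'$ be the forms of the parse tree that contain them, possibly the same form. The coefficients $c_{\ell,u},c_{m,u},c_{m',u'}$ are all nonzero with probability $\sigma^3$. Given them, all but at most two values of $c_{\ell,u'}$ make the pair a seed. So the pairs are seeds independently, each with probability at least $\sigma^3(1-2/q)>0.4$. The total failure probability is $e^{-\Omega(\beta/k)}=n^{-\omega(1)}$.

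**(5)** Fix parse trees of $\nu_i$ and $\nu_j$. Except with probability $e^{-\Omega(\beta)}$, we have $|X_{\nu_i}\cap X_{\nu_j}|\ge0.24|X_\nu|$. Each variable of this intersection independently has nonzero coefficients in both parse trees with probability $\sigma^2\ge36/49$. Since $0.24\cdot36/49>1/6$, Chernoff's bound gives the claim except with probability $e^{-\Omega(\beta)}$.

A union bound over polynomially many events completes the proof. ∎

## B Proof of Theorem 6.2

Fix the partitions, and fix labels satisfying Lemma 6.1(1). Fix a set $Z$ of at most six variables, and arbitrary values of the coefficients $c_{\ell,z}$ for $z\in Z$. Define the *jet* of a gate by
$$J_g(\xi)=\sum_{I\subseteq Z}(\partial_IR_g)(\xi)\prod_{z\in I}z .$$
It is a multilinear polynomial in $Z\cap X_g$, and we view it as a vector of coefficients. The product rule gives
$$J_\nu=\alpha J_{\nu_1}J_{\nu_2}+\alpha'J_{\nu_3}J_{\nu_4}.$$
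Let $\mathcal I_g$ be the set of values of $J_g$ as the $\xi_\ell$ range over the algebraic closure $\overline{\mathbb K}$.

**Lemma B.1.** *If $g$ has height $t$ and $|Z\cap X_g|<2^t$, then $\mathcal I_g$ is closed under multiplication by scalars from $\overline{\mathbb K}$.*

*Proof.* At height $0$, the hypothesis gives $J_g=\xi_g$. At height $t\ge1$, each term has a child containing fewer than $2^{t-1}$ variables of $Z$. By induction, that child's jet can be rescaled. Different children have disjoint indeterminates, so this can be done in both terms at once. ∎

Now let the $\xi_\ell$ be independent and uniform in $\mathbb K$. Call a gate $g$ **$\eta$-dense** if
$$\Pr[\Pi(J_g)\ne0]\ge\eta$$
for every polynomial $\Pi$ over $\overline{\mathbb K}$ of degree at most $12$ that does not vanish on all of $\mathcal I_g$. We use two facts.

- **(a)** A nonzero polynomial in $j$ variables with individual degrees at most $12$ is nonzero on at least a $13^{-j}$ fraction of $\mathbb K^j$. This holds because $Q\ge13$.
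- **(b)** Let $g_1,\dots,g_j$ have disjoint subtrees, with $g_i$ being $\eta_i$-dense. Suppose a polynomial has degree at most $12$ in each of their jets and does not vanish on all of $\prod_i\mathcal I_{g_i}$. Then it is nonzero with probability at least $\prod_i\eta_i$.

Both facts follow by starting from a point where the polynomial is nonzero and replacing its arguments by random ones, one at a time.

**Lemma B.2.** *Let $e_0=64$ and $e_r=12+24e_{r-1}$. Every live node $\nu$ with $|Z\cap X_\nu|=r$ is $\rho^{e_r}$-dense. Consequently, every live gate is $\rho^{2e_6}$-dense.*

*Proof.* The second statement follows from the first by (b). We prove the first by induction on $r$.

A node of height at most $3$ has a jet that is multilinear in at most $64$ indeterminates. By (a) it is $13^{-64}$-dense, and $13^{-64}\ge\rho^{64}$. So assume that the height is at least $4$.

Suppose $r=0$, and choose a form $\ell$ of $\nu$. With probability at least $\rho$, all siblings on the path from $\nu$ to $\ell$ have nonzero values. Condition on such values of all indeterminates except $\xi_\ell$. Then $J_\nu=R_\nu$ is uniform in $\mathbb K$, so $\nu$ is $(\rho/13)$-dense.

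Suppose $r\ge1$. Expand $J_\nu$ as the sum of its live terms, and treat each term as follows.

- If both children contain variables of $Z$, stop at this term.
- Otherwise one child contributes only a scalar. Expand the other child in the same way, stopping if it has height $3$.

The result is an identity
$$J_\nu=\sum_is_iJ_{g_i}.$$
The gates $g_i$ are live and have disjoint subtrees. Each $s_i$ is a nonzero constant times a product of values of live siblings along the path to $g_i$. Distinct siblings occurring here have disjoint subtrees, which are also disjoint from those of all the $g_i$.

Each $g_i$ is $\rho^{2e_{r-1}}$-dense, by the case of height $3$ or by induction and (b). Each has height at least $3$, so $\mathcal I_{g_i}$ is closed under scalars by Lemma B.1.

Let $\Pi$ have degree at most $12$ and not vanish on all of $\mathcal I_\nu$. Then $\Pi(\sum_i\zeta_i)$ does not vanish on all of $\prod_i\mathcal I_{g_i}$. Split it into components that are homogeneous in each vector $\zeta_i$. Among the components that do not vanish on all of $\prod_i\mathcal I_{g_i}$, choose one of largest total degree. Call it $\Pi^*$, and let $(d_i)$ be its multidegree. The set $I=\{i:d_i>0\}$ has at most $12$ elements.

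*Claim.* For **every** choice of $\zeta_j\in\mathcal I_{g_j}$ with $j\notin I$, the polynomial $\Pi(\sum_i\zeta_i)$ does not vanish on all of $\prod_{i\in I}\mathcal I_{g_i}$.

To prove the claim, choose $\zeta_i\in\mathcal I_{g_i}$ for $i\in I$ with $\Pi^*\ne0$, and replace each of them by $\lambda_i\zeta_i$. The coefficient of $\prod_{i\in I}\lambda_i^{d_i}$ is $\Pi^*$ plus components of larger total degree. Those components vanish, by the choice of $\Pi^*$. So some choice of the scalars $\lambda_i$ gives a nonzero value, and each $\lambda_i\zeta_i$ still lies in $\mathcal I_{g_i}$.

By Lemma 6.1(1), applied to at most $12$ paths, all $s_i$ with $i\in I$ are nonzero with probability at least $\rho^{12}$. Condition on values of all indeterminates outside the gates $g_i$, $i\in I$, for which this holds. Then $s_jJ_{g_j}\in\mathcal I_{g_j}$ for $j\notin I$, and $s_i\mathcal I_{g_i}=\mathcal I_{g_i}$ for $i\in I$. By the claim and (b), $\Pi(J_\nu)\ne0$ with conditional probability at least $\rho^{24e_{r-1}}$. ∎

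It remains to pass from independent values $\xi_\ell$ to the values of the actual forms.

*Proof of Theorem 6.2.* Let $\eta=\rho^{2e_6}$, and choose $C_0$ so that $|\mathcal H|\ge n^{10}/\eta$. Fix the partitions, and fix labels satisfying Lemma 6.1(1).

Consider a form $\ell$, a set $Z$ of at most six variables, and two different members $a,b$ of $\mathcal H$. The vectors $(a_z,b_z)$ with $z\in X_\ell\setminus Z$ span $\mathbb K^2$ over $\mathbb F$, except with probability
$$q^{2[\mathbb K:\mathbb F]-(\beta-6)}=n^{-\omega(1)}.$$
By a union bound, we may fix $\mathcal H$ so that all these spanning conditions hold. The coefficients of the forms are still independent and uniform.

Fix a live gate $g$ and a test, and let $Z$ be the set of variables named in the test. The test is a polynomial of degree at most $12$ in $J_g$. Condition on all $c_{\ell,z}$ with $z\in Z$. This determines the test on $R_g$ as a polynomial in $\xi$. If that polynomial is zero, the test on $f_g$ vanishes everywhere, by the chain rule.

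Suppose it is nonzero. By the spanning conditions, the remaining coefficients make the vectors $(f_\ell(a))_\ell$, for $a\in\mathcal H$, uniform and pairwise independent. By Lemma B.2, the test is nonzero at each point with probability at least $\eta$. By Chebyshev's inequality, it vanishes on all of $\mathcal H$ with probability at most $1/(\eta|\mathcal H|)\le n^{-10}$.

There are at most $n^9$ choices of a gate and a test, so a union bound finishes the proof. ∎
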